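\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newenvironment{proof}{\noindent{\sl Proof.} }{\hfill$\Box$\medskip}
\newcommand{\g}{\gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\s}{\mathit{sup}}
\newcommand{\cnt}{\mathit{cnt}}
\newcommand{\sub}{\mathit{sub}}
\newcommand{\mxs}{\mathit{mxs}_{\tau}}
\newcommand{\mxgs}{\mathit{mxgs}_{\tau,\gamma}}
\newcommand{\FC}{\mathit{FC}_{\tau}}
\newcommand{\FG}{\mathit{FG}_{\tau}}
\newcommand{\RI}{\mathit{RI}_{\tau,\gamma}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Ot}{\widetilde{O}}

\begin{document}

\title{The Size of Confidence-Independent Indexes\\ for Bases of Association Rules}
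\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Balc\'azar, Garc\'{\i}a-Saiz, G\'omez-P\'erez and T\^{\i}rn\u{a}uc\u{a} preprocess the frequent closed sets of a dataset so that one search decides, for any confidence threshold, whether a given closed set yields a representative rule. For $N$ closed sets, their tables can have quadratic size. We determine how far this can be reduced. If a query consists of comparison searches in shared tables and takes time $N^{\delta}$, the optimal size is $N^{2-\eps(\delta)}$ up to logarithmic factors, where
$\eps(\delta)=\max_{k\ge 2}\min\{k\delta,1/k\}$ and $k$ is an integer. In particular, time $N^{1/4}$ suffices to reach size about $N^{3/2}$. If queries may also branch and test inclusions between itemsets, size $N^{2-\eta}$ still corresponds to time $N^{\Theta(\eta^2)}$. The same bounds hold for the basis $\mathcal{B}^*_{\tau,\g}$.
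\end{abstract}

\section{Introduction}

An association rule $X\to Y$ states that a good fraction of the transactions containing $X$ also contain $Y$. The rules that pass given support and confidence thresholds are usually too many to inspect, so one keeps a basis from which the others follow. Two such bases are the representative rules \cite{Krys98,AggYu01} and the closure-based basis $\mathcal{B}^*_{\tau,\g}$ \cite{Balc10}. A user will typically try several confidence thresholds on the same data. It is therefore worthwhile to do as much work as possible before that threshold is known.

Both bases are obtained by splitting frequent closed sets into an antecedent and a consequent, and the first step is to decide which closed sets can be split in this way. The test of \cite{Krys01} uses three precomputed numbers per closed set. It was shown in \cite{BGGT10} that this test misses some sets, and that a natural change of one of the numbers does not repair it (see also \cite{TBG20}). The complete test given there attaches to each closed set a subdivision of $(0,1]$, with one point for every minimal generator below the set, and locates the confidence threshold in it. With $N$ frequent closed sets, the storage can thus grow from $3N$ numbers to order $N^2$, even after repeated points are removed.

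We ask how much of this growth is necessary. If every closed set keeps its own parameters, then order $N^2$ bits are needed, whatever the parameters are. If closed sets may share tables, the answer depends on the time allowed for a query. For searches by comparisons and time $N^\delta$, we prove that the optimal size is $N^{2-\eps(\delta)}$ up to logarithmic factors, where
\begin{equation}\label{eq:eps}
\eps(\delta)=\max_{k=2,3,\ldots}\min\{k\delta,\,1/k\}.
\end{equation}
This function has infinitely many linear pieces, alternately rising and flat, and it is asymptotic to $\sqrt{\delta}$ as $\delta\to0$. For instance, raising the time from $N^{1/12}$ to $N^{1/9}$ lowers the size from $N^{7/4}$ to $N^{5/3}$, while raising it further to $N^{1/6}$ leaves the exponent unchanged. We also prove that the order $\sqrt\delta$ cannot be improved in a much wider model, which allows traversals of the closure lattice and inclusion tests.

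The closest earlier result is the block decomposition of lattices in \cite{MSS20}, which builds on \cite{TalVoc99}. Although designed for order and meet queries, it writes every principal ideal of an $N$-element lattice as a union of $O(t)$ stored sets of total size $O(N^2/t)$, for $t\le\sqrt N$. For our problem this would give size $N^{2-\delta}$. Our upper bound replaces $N^2/t$ by $N^2/t^k$, up to logarithmic factors, whenever $t$ is a fixed power of $N$ with $t^{k^2}\le N$. We know of no earlier lower bound relating space and query time for these bases; the space bounds of \cite{LMTU16} concern approximate supports.

Several of our tools are standard. Deriving space bounds from ranges with small pairwise intersections is the method of \cite{Chaz90}, and graphs of polynomials have served as such ranges since \cite{KauSin64}. Our wider model is similar in spirit to the partition graphs of \cite{Eric00}. The second part of Proposition~\ref{prop:bits} adapts the counting bound for lattices of \cite{KloLuc71}, and the greedy procedure of Section~\ref{sec:shared} is analyzed in the usual way for set cover \cite{Lova75}.

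Section~\ref{sec:prel} fixes the notation and the model. Section~\ref{sec:size} constructs the hard datasets and proves the matching bounds. Section~\ref{sec:general} treats the wider model, and Section~\ref{sec:closure} the closure-based basis. Section~\ref{sec:comp} compares the exponents with those of earlier methods, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prel}

We follow the notation of \cite{BGGT10}. A dataset is a multiset of $n$ transactions, each a subset of a set $\U$ of items. We write $\cnt(X)$ for the number of transactions that contain $X$, and $\s(X)=\cnt(X)/n$ for its support. The sign $\subset$ means proper inclusion. An itemset is \emph{frequent} if its support is at least $\tau$. It is \emph{closed} if all its proper supersets have smaller support, and it is a \emph{minimal generator} if all its proper subsets have larger support. The frequent closed sets form $\FC$ and the frequent minimal generators form $\FG$. A frequent set is closed exactly when it is an intersection of transactions, so $\FC$ is closed under intersection.

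Throughout, $\tau\in(0,1)$ is fixed and arbitrary, and $N$ is an upper bound on $|\FC|$. Logarithms are binary, and $\Ot$ hides a power of $\log N$. Hidden constants and powers may depend on the fixed parameters $\tau$, $\delta$ and $k$.

\subsection{Closed Sets That Yield Representative Rules}

A rule $X\to Y$, with $Y\neq\emptyset$ and $X\cap Y=\emptyset$, is \emph{valid} at confidence $\g\in(0,1]$ if $X\cup Y$ is frequent and $\s(X\cup Y)\ge\g\,\s(X)$. A valid rule is \emph{representative} if no other valid rule $X'\to Y'$ has $X'\subseteq X$ and $X\cup Y\subseteq X'\cup Y'$. The unions $X\cup Y$ of representative rules form a subset $\RI$ of $\FC$. For $X\in\FC$, put
\begin{align*}
\mxs(X)&=\max(\{\s(Z)\mid Z\in\FC,\ Z\supset X\}\cup\{0\}),\\
\mxgs(X)&=\max(\{\s(Y)\mid Y\in\FG,\ Y\subset X,\ \g\,\s(Y)\le\s(X)\}\cup\{0\}).
\end{align*}
Proposition 5 of \cite{BGGT10} states that $X\in\RI$ if and only if $\g\,\mxgs(X)>\mxs(X)$.

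We restate this without generators. Let $\sub(X)$ consist of the closed proper subsets of $X$, together with $X$ itself if $X$ is not a minimal generator.

\begin{proposition}\label{prop:char}
A set $X\in\FC$ belongs to $\RI$ if and only if some $C\in\sub(X)$ satisfies
\begin{equation}\label{eq:wit}
\mxs(X)<\g\,\s(C)\le\s(X).
\end{equation}
\end{proposition}

\begin{proof}
The members of $\sub(X)$ are exactly the closures of the minimal generators $Y\subset X$, and taking the closure preserves support.
\end{proof}

\begin{example}\rm
Take four transactions $abc$, one $ab$, one $a$ and five $b$, with $\tau=0.3$. Then $\cnt(ab)=5$ and $\cnt(abc)=4$, and the members $a,b,\emptyset$ of $\sub(ab)$ have counts $6,10,11$. Hence $ab\in\RI$ exactly for $\g\in(4/11,1/2]\cup(2/3,5/6]$. The test of \cite{Krys01} finds only the second interval.
\end{example}

\subsection{Indexes}

An \emph{index} is a directed acyclic graph with two sinks, \emph{accept} and \emph{reject}, together with a set of \emph{entry nodes} for each $X\in\FC$. It may depend in any way on the dataset and on $\tau$, but not on $\g$. A \emph{query} $(X,\g)$ starts at all the entry nodes of $X$. Every node other than the sinks has two outgoing arcs and is of one of three kinds.
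\begin{itemize}
\item A \emph{confidence test} selects an arc according to whether $\g\le g(\s(X),\mxs(X))$, where $g$ is an arbitrary real function attached to the node. Strict inequalities are also allowed.
\item An \emph{inclusion test} selects an arc according to whether $Y\subseteq X$, where $Y$ is an arbitrary itemset attached to the node.
\item A \emph{fork} sends the query along both arcs.
\end{itemize}
The query must reach \emph{accept} if and only if $X\in\RI$. The \emph{size} of the index is the number of nodes plus the number of pointers to entry nodes. Its \emph{time} is the largest number of nodes reached by a query.

An index is \emph{plain} if it has no inclusion tests and no forks. A query then runs one comparison search from each entry node. These searches may share whole tables, or any parts of their search trees, with each other and with those of other closed sets. The test for $\RI$ in Algorithms 2 and 3 of \cite{BGGT10} is a plain index with one entry node per closed set and no sharing.

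\section{Characterizing the Size of Plain Indexes}\label{sec:size}

We first describe the datasets behind all our lower bounds. We use them to show that sharing is unavoidable, and then find how much sharing can achieve.

\subsection{Datasets with Prescribed Thresholds}\label{sec:data}

Let $P$ be a set of $u$ \emph{points}. Fix $b\ge2$ subsets of $P$, called \emph{blocks}, each with at least two points and none contained in another. Give each point $p$ an integer \emph{tag} $\chi(p)\ge0$, let $\Lambda=1+\max_p\chi(p)$, and let $\ell\ge0$ be an integer.

Each point $p$ has its own group of items $U_p=\{a_p,e_{p,0},\ldots,e_{p,\ell-1}\}$. For $Q\subseteq P$ write $U_Q=\bigcup_{p\in Q}U_p$, and let $\U=U_P$. Let $\deg(p)$ be the number of blocks containing $p$. The transactions are:
\begin{itemize}
\item one copy of $U_B$, for each block $B$;
\item $b-\deg(p)+2\chi(p)+2$ copies of $U_p$, for each point $p$;
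\item $2^{j+1}\Lambda$ copies of $U_p\setminus\{e_{p,j}\}$, for each point $p$ and each $j<\ell$;
\item $n_0$ copies of $\U$, where $n_0$ is large enough that $n_0/n\ge\max\{\tau,1/2\}$.
\end{itemize}
Every itemset is frequent. A closed set is $\U$, or $\emptyset$, or $U_Q$ for an intersection $Q$ of one or more blocks, or a subset of some $U_p$ that contains $a_p$. In particular, if distinct blocks share at most $k$ points, then
\begin{equation}\label{eq:count}
|\FC|\le 2+b+u^k+u2^\ell .
\end{equation}

For $0\le i<2^\ell$ and $0\le c<\Lambda$, define
\[
m_{i,c}=n_0+b+2(\Lambda i+c+1),\qquad \g_{i,c}=(n_0+1)/m_{i,c}.
\]
We call $\g_{i,c}$ the \emph{probe} with \emph{row} $i$ and tag $c$. The probes are distinct, and those of one row are consecutive in the numerical order of all probes.

\begin{lemma}\label{lem:data}
For every block $B$, the set $U_B$ is closed, $\s(U_B)=(n_0+1)/n$ and $\mxs(U_B)=n_0/n$. For $\g=\g_{i,c}$, we have $U_B\in\RI$ if and only if $c\in\chi(B)$.
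\end{lemma}

\begin{proof}
The only transactions containing $U_B$ are $U_B$ itself and the copies of $\U\ne U_B$. This gives the first assertion.

An itemset that meets two groups has count at most $n_0+b$. A nonempty $Y\subseteq U_p$ has count $m_{i(Y),\chi(p)}$, where $i(Y)$ is the sum of $2^j$ over those $j$ with $e_{p,j}\notin Y$. The largest of the numbers $m_{i,c}$ is therefore the count of a single item, and so they are all smaller than $n$.

Let $m=m_{i,c}$. For $X=U_B$ and $\g=\g_{i,c}$, condition~\eqref{eq:wit} reads
\[
m-\frac{m}{n_0+1}<\cnt(C)\le m .
\]
Suppose that some $C\subseteq U_B$ satisfies it. As $m<n\le2n_0$, we get $n_0+b\le m-2<\cnt(C)<n$. Thus $C$ is a nonempty subset of one group $U_p$, with $p\in B$. Its count has the parity of $m$, so it equals $m$, and hence $\chi(p)=c$.

Conversely, let $p\in B$ have tag $c$. The set $C\subseteq U_p$ with $a_p\in C$ and $i(C)=i$ is an intersection of transactions. It is a closed proper subset of $U_B$ with count $m$, and so it satisfies~\eqref{eq:wit}.
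\end{proof}

\subsection{Parameters Attached to Each Closed Set}

The next two bounds count bits and make no assumption on how queries are answered.

\begin{proposition}\label{prop:bits}
The following hold for all large $N$.
\begin{enumerate}
\item Suppose that each $X\in\FC$ receives a binary string, and that membership of $X$ in $\RI$ is a fixed function of this string and $\g$. Then, for some dataset with $|\FC|\le N$ and $O(N^2)$ transactions, $\Omega(N)$ closed sets receive $\Omega(N)$ bits each.
\item Suppose that a data structure decides membership in $\RI$ given only $\g$ and an identifier of the closed set in $\{1,\ldots,N\}$. Then it occupies $\Omega(N^{3/2})$ bits for some dataset with $|\FC|\le N$ and $O(N^2)$ transactions.
\end{enumerate}
\end{proposition}

\begin{proof}
In both parts we take $\ell=0$ and distinct tags $0,\ldots,u-1$. We vary the blocks while keeping $b$ and a sufficiently large $n_0=O(N^2)$ fixed, so that the probes do not change.

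For the first part, let $s=\lfloor N/3\rfloor-1$ and $P=\{0,\ldots,2s-1\}$. Given a nonempty $A\subseteq\{0,\ldots,s-1\}$, take the blocks $B_j=A\cup\{s+j\}$ for $0\le j<s$. There are at most $3s+3$ closed sets. By Lemma~\ref{lem:data}, the string of $U_{B_j}$ determines $A$. Hence, for each $j$, fewer than $2^{s/2+1}$ choices of $A$ make this string shorter than $s/2$. Since $s2^{s/2+1}<2^s-1$, some $A$ gives all $s$ strings length at least $s/2$.

For the second part, let $P=\mathbb{F}_w^2$, where $w=\Theta(\sqrt N)$ is a prime with $2+3w^2\le N$. From each of the $w^2$ nonvertical lines choose as a block any subset that contains its points of abscissae $0$ and $1$. There are $2^{w^2(w-2)}$ choices, and \eqref{eq:count} applies with $k=1$. By Lemma~\ref{lem:data}, the data structure and the identifiers of the $w^2$ sets $U_B$ determine the choice. The identifiers take only $O(w^2\log w)$ bits, so the structure needs $\Omega(w^3)$ bits for some choice.
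\end{proof}

By the first part, a complete test of the kind proposed in \cite{Krys01} needs $\Omega(N/\log N)$ support values per closed set.

\subsection{Shared Lists of Supports}\label{sec:shared}

If $\sub(X)$ is a union of a few stored lists, a set satisfying~\eqref{eq:wit} can be found by searching each list. We show that every intersection-closed family admits such lists of small total size.

In this subsection, $V$ is a set of at most $M$ elements, with $M\ge2$, and $\F$ is a family of at most $M$ subsets of $V$ that is closed under pairwise intersection. Let $t\ge2$ and $J\ge k\ge1$ be integers with $t^J\ge2M$, and put
\[
\Phi=\max\{M^{1-1/k},\,M/t^k\},\qquad \kappa=2(J+1)!\,.
\]
The following lemma finds one list that is useful to many members of $\F$. The set $R_Z$ stands for a part of $Z$ that has yet to be covered.

\begin{lemma}\label{lem:list}
Let $\emptyset\ne\G\subseteq\F$ and $r\ge1$. For each $Z\in\G$, let $R_Z\subseteq Z$ have exactly $r$ elements. Put $K=|\G|\,r/(\kappa M\Phi)$. There are nonempty $\HH\subseteq\G$ and $L\subseteq V$ such that:
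\begin{itemize}
\item every $Z\in\HH$ satisfies $L\subseteq Z$ and $|L\cap R_Z|\ge r/t$;
\item every $x\in L$ lies in $R_Z$ for at least $K$ members $Z$ of $\HH$.
\end{itemize}
They can be found in time polynomial in $M$.
\end{lemma}

\begin{proof}
If $K\le1$, take any $Z\in\G$, with $\HH=\{Z\}$ and $L=R_Z$. Assume now that $K>1$. Then $r>\Phi\ge M^{1-1/k}$, and so
\begin{equation}\label{eq:dense}
(M/r)^{k-1}\le\Phi .
\end{equation}

For each $C\in\F$, form a bipartite graph $\Gamma_C$. Its left vertices are the $Z\in\G$ with $C\subseteq Z$, its right vertices are the $x\in C$, and $Zx$ is an edge when $x\in R_Z$. Apply the following deletions for as long as possible:
\begin{itemize}
\item delete a left vertex of current degree less than $r/t$, and color its remaining edges red;
\item delete a right vertex of current degree less than $K$, and color its remaining edges blue.
\end{itemize}
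If any vertex of some $\Gamma_C$ survives, the surviving left and right vertices give $\HH$ and $L$. Suppose, for a contradiction, that none does. Then all edges of each $\Gamma_C$ are colored, each left vertex has fewer than $r/t$ red edges, and each right vertex has fewer than $K$ blue edges.

Choose $Z\in\G$ uniformly, and then choose $x_1,\ldots,x_J$ independently and uniformly from $R_Z$. Every possible outcome $(Z,x_1,\ldots,x_j)$ has probability $1/(|\G|r^j)$. Let $C_j$ be the intersection of all members of $\F$ that contain $x_1,\ldots,x_j$. Then $C_j\in\F$ and $C_j\subseteq Z$, so $Zx_1,\ldots,Zx_j$ are edges of $\Gamma_{C_j}$. Moreover, $C_{j+1}$ is determined by $C_j$ and $x_{j+1}$.

Let $E_j$ be the event that $Zx_1,\ldots,Zx_j$ are all red in $\Gamma_{C_j}$, and let $\beta_j$ be the probability that $Zx_j$ is blue in $\Gamma_{C_j}$. Since $C_j$ is symmetric in $x_1,\ldots,x_j$, we have $1-\Pr[E_j]\le j\beta_j$.

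Given $x_1,\ldots,x_k$, fewer than $K$ sets $Z$ make $Zx_k$ blue in $\Gamma_{C_k}$. By~\eqref{eq:dense},
\[
\beta_k\le\frac{M^kK}{|\G|r^k}=\frac{(M/r)^{k-1}}{\kappa\Phi}\le\frac1\kappa .
\]

Next let $k\le j<J$. We count the outcomes in which $E_j$ holds and $Zx_{j+1}$ is blue in $\Gamma_{C_{j+1}}$. There are at most $M^2$ choices of $(C_j,x_{j+1})$. They determine $C_{j+1}$, which leaves fewer than $K$ choices of $Z$. Each of $x_1,\ldots,x_j$ must then be a red neighbor of $Z$ in $\Gamma_{C_j}$. These outcomes thus have total probability at most
\[
\frac{M^2K(r/t)^j}{|\G|r^{j+1}}=\frac{M}{\kappa\Phi t^j}\le\frac1\kappa .
\]
It follows that $\beta_{j+1}\le j\beta_j+1/\kappa$, and by induction $\beta_j\le j!/\kappa$ for $k\le j\le J$. Therefore $\Pr[E_J]\ge1-J\cdot J!/\kappa>1/2$.

On the other hand, an outcome in $E_J$ is specified by $C_J$, by $Z$, and by $J$ red neighbors of $Z$ in $\Gamma_{C_J}$. This gives $\Pr[E_J]\le M/t^J\le1/2$, a contradiction.
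\end{proof}

Algorithm~\ref{alg:lists} applies the lemma greedily.

\begin{algorithm}[h]
\caption{Construction of the shared lists}\label{alg:lists}
\begin{algorithmic}[1]
\STATE $W_Z=Z$ for all $Z\in\F$
\FOR{$r=2^{\lfloor\log M\rfloor},\ldots,4,2,1$}
  \WHILE{$\G=\{Z\in\F\mid |W_Z|\ge r\}$ is nonempty}
    \STATE choose $R_Z\subseteq W_Z$ of size $r$ for each $Z\in\G$
    \STATE find $\HH$ and $L$ by Lemma~\ref{lem:list}, and store $L$
    \STATE for each $Z\in\HH$, attach $L$ to $Z$ and set $W_Z=W_Z\setminus L$
  \ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:cover}
Algorithm~\ref{alg:lists} runs in polynomial time and stores lists of total size $O(\kappa M\Phi\log^2M)$. Each $Z\in\F$ is the union of the lists attached to it, and there are at most $t(1+\log M)$ of these.
\end{proposition}

\begin{proof}
Each iteration shrinks some $W_Z$, so there are at most $M^2$ iterations. At the end all $W_Z$ are empty, and only subsets of $Z$ have been attached to $Z$.

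Consider the stage with a given value of $r$. It begins with $|W_Z|<2r$ for all $Z$. Each list attached to $Z$ removes at least $r/t$ elements from $W_Z$, so $Z$ leaves $\G$ after receiving at most $t$ lists.

By Lemma~\ref{lem:list}, $|L|\le K^{-1}\sum_{Z\in\HH}|L\cap R_Z|$. We can therefore pay for $L$ by charging each $Z\in\HH$ the amount $K^{-1}=\kappa M\Phi/(|\G|r)$ for every element removed from $W_Z$. Number the initial members of $\G$ in the reverse of the order in which they leave, breaking ties arbitrarily. While the $i$-th is still in $\G$ we have $|\G|\ge i$, so it pays at most $2\kappa M\Phi/i$ during the stage. The stage costs at most $2\kappa M\Phi(1+\ln M)$, and there are at most $1+\log M$ stages.
\end{proof}

Written out, the function~\eqref{eq:eps} equals $1/2$ for $\delta\ge1/4$, and for each $k\ge2$ it satisfies
\[
\eps(\delta)=
\begin{cases}
k\delta, & \text{if } \frac1{k(k+1)}\le\delta\le\frac1{k^2},\\[2pt]
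1/k, & \text{if } \frac1{k^2}\le\delta\le\frac1{k(k-1)}.
\end{cases}
\]

\begin{theorem}\label{thm:upper}
Fix $\delta>0$. For all large $N$, every dataset with $|\FC|\le N$ has a plain index with time at most $N^\delta$ and size $\Ot(N^{2-\eps(\delta)})$. It can be built from the frequent closed sets and their supports in polynomial time.
\end{theorem}

\begin{proof}
We may assume $\delta\le1/4$. Let $V=\FC$. For each $X\in\FC$, put in $\F$ the two sets $\{C\in\FC\mid C\subseteq X\}$ and $\{C\in\FC\mid C\subset X\}$. One of them is $\sub(X)$. The intersection of a set coming from $X$ with one coming from $X'$ consists of closed subsets of $X\cap X'$ and includes all the proper ones. It is thus one of the two sets coming from $X\cap X'$, and $\F$ is closed under intersection.

Apply Proposition~\ref{prop:cover} with $M=2N$, with $t=\lfloor N^\delta/\log^3N\rfloor$, and with a value of $k$ that attains the maximum in~\eqref{eq:eps}. The integer $J$ can be taken constant, and $\Phi=\Ot(N^{1-\eps(\delta)})$.

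For each stored list, build a balanced search tree on the supports $y$ of its members. Using tests $\g\le\s(X)/y$, the tree finds the largest $y$ with $\g y\le\s(X)$, and rejects if there is none. One more test rejects if $\g\le\mxs(X)/y$ and accepts otherwise. The tree accepts exactly when the list has a member satisfying~\eqref{eq:wit}.

The entry nodes of $X$ are the roots for the lists attached to $\sub(X)$. The index is correct by Proposition~\ref{prop:char}, and its time is $O(t\log^2N)=o(N^\delta)$. It has $\Ot(N^{2-\eps(\delta)})$ nodes and $O(Nt\log N)=O(N^{5/4})$ entry pointers.
\end{proof}

The index can be implemented with ordinary sorted arrays. The largest $y$ found by the searches, or $0$ if none is found, is $\mxgs(X)$, so it also supplies the value for which the subdivisions of \cite{BGGT10} were introduced.

\subsection{A Matching Lower Bound}

All the sets $U_B$ of Section~\ref{sec:data} have the same values of $\s$ and $\mxs$. For queries about them, a confidence test therefore divides the probes into a lower and an upper segment, possibly empty, that do not depend on $B$. We call this division the \emph{cut} of the node.

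Let $w$ be a prime and $1\le k<h\le w$. Take $P=\{0,\ldots,h-1\}\times\mathbb{F}_w$, and let the blocks be the graphs of the $w^{k+1}$ polynomials of degree at most $k$ over $\mathbb{F}_w$, restricted to $\{0,\ldots,h-1\}$. Each block has $h$ points, and any $k+1$ of them determine it. Give the points the distinct even tags $0,2,4,\ldots$. By~\eqref{eq:count},
\begin{equation}\label{eq:rs}
|\FC|\le2+w^{k+1}+(hw)^k+hw2^\ell .
\end{equation}

\begin{lemma}\label{lem:charge}
Suppose that a plain index for this dataset has $\nu$ nodes, and that $U_B$ has $t_B$ entry nodes. Then
\[
k(k+1)\,\nu\ \ge\ 2^\ell\sum_B(h-k\,t_B).
\]
\end{lemma}

\begin{proof}
For a node $v$, let $A_v$ be the set of probes for which the search from $v$ accepts. This set is the same for all $U_B$.

Fix a block $B$ and a row $W$. By Lemma~\ref{lem:data}, the union of the sets $A_e\cap W$, over the entry nodes $e$ of $U_B$, consists of the $h$ probes in $W$ with tags in $\chi(B)$. At least $h-kt_B$ of them belong to a set $A_e\cap W$ with more than $k$ elements. For each such probe $\g$, we charge the pair $(B,\g)$ to a node, as follows.

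Choose such an $e$, and let $e=v_0,v_1,\ldots,v_z$ be the accepting path of $\g$. Let $I_j$ consist of the probes in $W$ that give the same outcomes as $\g$ at $v_0,\ldots,v_{j-1}$. This is an interval of probes. Put
\[
S_j=A_e\cap I_j=A_{v_j}\cap I_j .
\]
The sets $S_j$ are nested, they contain $\g$, and $|S_0|>k$. Every probe in $I_z$ is accepted, whereas no probe of odd tag is accepted from $e$. Hence $S_z=I_z=\{\g\}$. Let $j$ be the last index with $|S_j|>k$, and charge $(B,\g)$ to $v=v_j$.

The set $S_{j+1}$ is the part of $S_j$ on the same side of the cut of $v$ as $\g$, and it has between $1$ and $k$ elements. Add to it the nearest elements of $S_j$ on the other side until it has $k+1$ elements, and call the result $Q$. Since $I_j$ is an interval, $Q$ consists of $k+1$ consecutive elements of $A_v$ and meets both sides of the cut of $v$.

For a given $v$, there are at most $k$ sets of this form. The tags in $Q$ identify $k+1$ points of $B$, so $Q$ determines $B$. Finally, $\g$ is one of the $k+1$ elements of $Q$. Thus each node is charged at most $k(k+1)$ times.
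\end{proof}

\begin{theorem}\label{thm:lower}
Fix $\delta>0$. For all large $N$, there is a dataset with $|\FC|\le N$ for which every plain index with time at most $N^\delta$ has size $\Omega(N^{2-\eps(\delta)})$. This remains true if the searches may be arbitrarily long, provided that each closed set has at most $N^\delta$ entry nodes.
\end{theorem}

\begin{proof}
A query reaches all its entry nodes, so it suffices to prove the last statement. Primes of the sizes required below exist by Bertrand's postulate.

Suppose first that $1/(k(k+1))\le\delta<1/k^2$ for some $k\ge2$. Take $h=\lceil2kN^\delta\rceil$ and a prime $w=\Theta(N^{1/k-\delta})$. Since $(k+1)(1/k-\delta)\le1$, a small enough constant in the choice of $w$ makes both $w^{k+1}$ and $(hw)^k$ at most $N/4$. Since $\delta<1/(2k)$, we have $h\le w$ for large $N$. Let $\ell$ be the largest integer with $hw2^\ell\le N/4$. Then $|\FC|\le N$ by~\eqref{eq:rs}, and Lemma~\ref{lem:charge} gives
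\[
\nu\ge\frac{2^\ell w^{k+1}h}{2k(k+1)}=\Omega(Nw^k)=\Omega(N^{2-k\delta}).
\]

Suppose next that $1/k^2\le\delta\le1/(k(k-1))$ for some $k\ge3$. Apply the first case with $k-1$ in place of $k$ and with the exponent $1/(k(k-1))\ge\delta$. It gives $\Omega(N^{2-1/k})$.

Finally, for $\delta\ge1/4$, take $k=1$, $\ell=0$ and a prime $h=w=\Theta(\sqrt N)$ with $2+3w^2\le N$. Lemma~\ref{lem:charge} gives $2\nu+\sum_Bt_B\ge w^3$, so the size is $\Omega(N^{3/2})$.
\end{proof}

The datasets of the first case have only $O(N^{1/k}\log N)$ items and, with the least admissible $n_0$, $O(N^{1+1/k})$ transactions. For large $k$, the index must therefore be much larger than the dataset and the list of its closed sets together.

\section{Indexes with Inclusion Tests}\label{sec:general}

Inclusion tests can help. A probe in the datasets just used is settled by looking up the one closed set of the relevant support and testing whether it lies in $U_B$. More generally, scanning all closed sets and testing each for inclusion gives an index of linear size and linear time. To obtain a lower bound for all indexes, we let many points have the same tag.

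\begin{theorem}\label{thm:general}
Fix an integer $k\ge1$ and $0<\delta<1/(k(k+1))$. For all large $N$, there is a dataset with $|\FC|\le N$ for which every index with time at most $N^\delta$ has $\Omega(N^{2-4/k})$ nodes.
\end{theorem}

\begin{proof}
Let $d=k(k+1)$, and let $q=\Theta(N^{1/d})$ be a prime with $4q^d\le N$. For large $N$, the time is at most $T=\lfloor q/d\rfloor$. Take $P=\mathbb{F}_q\times\mathbb{F}_q^k$. For each tuple $(f_0,\ldots,f_{k-1})$ of polynomials of degree at most $k$, take the block
\[
B=\{(x,f_0(x),\ldots,f_{k-1}(x))\mid x\in\mathbb{F}_q\}.
\]
There are $q^d$ blocks, and any $k+1$ points of a block determine it. Identify $\mathbb{F}_q^2$ with $\{0,\ldots,q^2-1\}$, and define the tags by
\[
\chi(x,y_0,\ldots,y_{k-1})=\Bigl(x,\ \sum_{j=0}^{k-1}x^{(k+1)j}y_j\Bigr).
\]
All $q^2$ tags occur. The set $\chi(B)$ is the graph of the polynomial $\sum_jx^{(k+1)j}f_j(x)$, which has degree less than $d$ and determines the $f_j$. Thus $|\chi(B)|=q$, and any $d$ tags in $\chi(B)$ determine $B$. Let $\ell$ be the largest integer with $q^{k+1}2^\ell\le q^d$. By~\eqref{eq:count}, $|\FC|\le2+3q^d\le N$.

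Fix a row $W$. Call a confidence test \emph{local} if its cut separates two probes of $W$. A node is local for at most one row. We show that $W$ has at least $q^{d-3(k+1)}$ local nodes.

Consider the queries $(U_B,\g)$ for a fixed $B$ and all $\g\in W$. They behave identically until they meet a local node. Let $F_B$ be the set of local nodes that they reach without passing through another local node. Then $|F_B|\le T$. Every accepting path passes through $F_B$: otherwise all $q^2$ probes of $W$ would be accepted, whereas only $q$ are. Hence there is a node $v(B)\in F_B$ from which at least $q/T\ge d$ probes of $W$ lead to acceptance for $X=U_B$. The tags of all these probes lie in $\chi(B)$.

It remains to bound the number of blocks with $v(B)=v$ for a given $v$. For such a block, explore the index from $v$ with $X=U_B$, once for each probe of $W$. Take the probes in increasing order and use a fixed depth-first order in each exploration. At most $q^2T$ inclusion tests are performed in all. A test $Y\subseteq U_B$ succeeds exactly when $B$ contains every point whose group meets $Y$; in that case we say that it \emph{reveals} those points. Call a test \emph{informative} if it reveals a point that no earlier test has revealed.

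Record the positions of the first $k+1$ informative tests, or of all of them if there are fewer. From $v$ and this record we can replay the explorations without knowing $B$, up to the $(k+1)$-st informative test if there is one. Indeed, the confidence tests do not depend on $B$, a recorded test succeeds, and an unrecorded test succeeds exactly when all its points have already been revealed. If $k+1$ positions are recorded, the replay yields at least $k+1$ points of $B$. If fewer are recorded, the replay runs to the end and yields at least $d$ tags in $\chi(B)$. In both cases it determines $B$.

There are at most $(q^2T+1)^{k+1}\le q^{3(k+1)}$ records, so at most that many blocks have $v(B)=v$. This proves the bound for one row. Summing over the $2^\ell\ge q^{d-(k+1)}/2$ rows gives at least
\[
\tfrac12\,q^{2d-4(k+1)}=\Omega(N^{2-4/k})
\]
nodes.
\end{proof}

\begin{corollary}\label{cor:square}
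Let $\delta^*(\eta)$ be the infimum of those $\delta$ for which, for all large $N$, every dataset with $|\FC|\le N$ has an index with size $O(N^{2-\eta})$ and time at most $N^\delta$. As $\eta\to0$,
\[
(1/16-o(1))\,\eta^2\le\delta^*(\eta)\le(1+o(1))\,\eta^2 .
\]
In particular, time $N^{o(1)}$ requires size $N^{2-o(1)}$ in the worst case.
\end{corollary}

\begin{proof}
For the lower bound, use Theorem~\ref{thm:general} with $k=\lfloor4/\eta\rfloor+1$. For the upper bound, use Theorem~\ref{thm:upper} with $\delta=1/k^2$, where $k=\lceil1/\eta\rceil-1$.
\end{proof}

\section{The Basis for Closure-Based Redundancy}\label{sec:closure}

Let $\overline{\RI}$ be the set of frequent closed sets that yield a rule of $\mathcal{B}^*_{\tau,\g}$. By Proposition 8 of \cite{BGGT10}, a set $X\in\FC$ belongs to it if and only if $\g\,\mxgs(X)>\mxs(X)$ and $\mxgs(X)>\s(X)$.

\begin{proposition}
Proposition~\ref{prop:bits}, Theorems~\ref{thm:upper}--\ref{thm:general} and Corollary~\ref{cor:square} hold with $\overline{\RI}$ in place of $\RI$.
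\end{proposition}

\begin{proof}
The members of $\sub(X)$ with support greater than $\s(X)$ are the closed proper subsets of $X$. Hence $X\in\overline{\RI}$ if and only if one of these satisfies~\eqref{eq:wit}. The set of closed proper subsets of $X$ belongs to the family $\F$ in the proof of Theorem~\ref{thm:upper}, so the same lists give the upper bound. The set $C$ exhibited at the end of the proof of Lemma~\ref{lem:data} is a proper subset of $U_B$, so that lemma holds for $\overline{\RI}$. The lower bounds use no other property of $\RI$.
\end{proof}

\section{Comparison of the Bounds}\label{sec:comp}

Table~\ref{tab:exp} gives the worst-case size exponent for several query times, ignoring logarithmic factors. The first method keeps the subdivisions of \cite{BGGT10}, with repeated points removed. The second takes as lists the local downsets of the block decomposition of \cite{MSS20}. The last row is the optimum for plain indexes, by Theorems~\ref{thm:upper} and~\ref{thm:lower}.

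\begin{table}[h]
\centering
\caption{Exponent of $N$ in the size, for time $N^\delta$}\label{tab:exp}
\begin{tabular}{|l|c|c|c|c|c|c|c|}\hline
$\delta$ & $1/100$ & $1/16$ & $1/12$ & $1/9$ & $1/6$ & $1/4$ & $1/2$\\\hline
Subdivisions & $2$ & $2$ & $2$ & $2$ & $2$ & $2$ & $2$\\\hline
Local downsets & $1.99$ & $31/16$ & $23/12$ & $17/9$ & $11/6$ & $7/4$ & $3/2$\\\hline
Optimum & $1.9$ & $7/4$ & $7/4$ & $5/3$ & $5/3$ & $3/2$ & $3/2$\\\hline
\end{tabular}
\end{table}

A plain index needs only an identifier of the closed set and two stored numbers for it. By Proposition~\ref{prop:bits}, no data structure queried by identifier can go below the exponent $3/2$, however much time it takes. Theorem~\ref{thm:upper} reaches that limit at time $N^{1/4}$.

\section{Conclusions}\label{sec:concl}

The quadratic tables of \cite{BGGT10} are close to optimal in two senses. They cannot be replaced by substantially fewer parameters per closed set, and no index answers their queries in time $N^{o(1)}$ with size $N^{2-\Omega(1)}$. Once a small power of $N$ is allowed per query, sharing saves a much larger power of $N$ in size, and for plain indexes we have found the exact exponent at every such query time.

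Three questions remain open. With inclusion tests and forks, the two bounds of Corollary~\ref{cor:square} differ by a factor of $16$. Theorems~\ref{thm:lower} and~\ref{thm:general} concern the indexes defined in Section~\ref{sec:prel}, queried for one closed set at a time; they do not cover unrestricted random-access programs, or algorithms that treat all closed sets together for one threshold. Finally, our hard datasets have many more minimal generators than closed sets, and the tradeoff may be different when it is measured in terms of $|\FC|+|\FG|$.

\end{document}
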